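# INVARIANT, UNBIASED AND ADMISSIBLE TESTS AGAINST A CONE: NORMAL MEAN WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

> A $p$-variate normal mean is tested against a closed convex cone $\mathcal C\ne\mathbb R^p$ with nonempty interior, from $n>p$ observations with unknown covariance matrix. We ask whether one test can have an exact $p$-value, be invariant under all linear automorphisms of $\mathcal C$, be unbiased, and be both $\alpha$-admissible and $d$-admissible. We construct such tests at every level by referring a Bayes factor of two proper priors to its conditional null distribution. They are strictly unbiased and consistent on $\mathcal C\setminus(-\mathcal C)$, and they keep their level on $-\mathcal C$. Unbiasedness comes from an inequality for Hilbert transforms of log-concave functions. For polyhedral $\mathcal C$ we also prove that Läuter's standardized sum test is unbiased, admissible and of level $\alpha$ on $-\mathcal C$, for all $n\ge2$ and all $p$.

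*AMS subject classification*: 62C15, 62H15.

**1. Introduction and notation.** Let $X_1,\dots,X_n$ be a sample from $N_p(\theta,\Sigma)$, where $\Sigma$ is an arbitrary unknown positive definite matrix, and consider

$$H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\in\mathcal C\setminus\{0\}.\tag{1.1}$$

Throughout, $\mathcal C\ne\mathbb R^p$ is a closed convex cone with nonempty interior and $0<\alpha<1$. We assume $n>p$, except in Lemma 4.1 and Theorem 5.2. The leading case is the positive orthant. The subspace $\mathcal C_0=\mathcal C\cap(-\mathcal C)$ is then $\{0\}$.

Write $\beta_\phi(\theta,\Sigma)$ for the power of a test $\phi$. The test is *similar* of size $\alpha$ if $\beta_\phi(0,\Sigma)=\alpha$ for all $\Sigma$. A level $\alpha$ test is *$\alpha$-admissible* if no level $\alpha$ test is at least as powerful throughout $H_1$ and more powerful somewhere. A test is *$d$-admissible* if no test has error probabilities that are nowhere larger and somewhere smaller (Lehmann, 1986). We call a test *invariant* if it is unchanged by $X_i\mapsto AX_i$ for every nonsingular $A$ with $A\mathcal C=\mathcal C$. For the orthant, this means that neither the units nor the order of the coordinates matter.

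Against the unrestricted alternative, Hotelling's $T^2$-test satisfies several schools at once. It has an exact $p$-value, and it is invariant and unbiased. It is also admissible (Stein, 1956) and proper Bayes (Kiefer and Schwartz, 1965).

Tsai (2017) sought a comparable agreement for (1.1). For the orthant, the likelihood ratio test (LRT) of Perlman (1969) and the union-intersection test of Sen and Tsai (1999) have null distributions that depend on $\Sigma$. They are biased and $\alpha$-inadmissible. Tsai therefore proposed to judge tests by $d$-admissibility. The admissibility assertions of that paper are not used here.

Other tests recover some of the lost properties. The $t$-test of a fixed weighted sum and the halfspace test of Tang (1994) are similar and unbiased, but not invariant for the orthant. Kariya and Cohen (1992) showed that seeking similarity through a larger, transitive invariance group leads back to $T^2$. The closest earlier constructions condition on the complete sufficient statistic under $H_0$. In this way Läuter (1996) obtained an invariant test with an exact $t$ distribution. Wang and McDermott (1998) obtained a similar conditional LRT, for which they report invariance, consistency and unbiasedness. To our knowledge, no test for the orthant with $p\ge2$ has been shown to be invariant, unbiased and admissible together.

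It is thus natural to ask whether any of these properties has to be given up. We show that none does. Section 2 constructs a Bayes factor and its exact, invariant $p$-value. Section 3, the main part of the paper, proves that the resulting test has power greater than $\alpha$ on $\mathcal C\setminus\mathcal C_0$ and at most $\alpha$ on $-\mathcal C$. Section 4 proves that it is the unique Bayes test among similar tests of size $\alpha$, and hence admissible among all tests in both senses. Section 5 treats a conditional union-intersection test and Läuter's test.

On $\mathcal C_0$ our tests have power exactly $\alpha$. For a halfspace they reduce to the one-sided $t$-test.

Let $X$ be the $n\times p$ data matrix and put

$$e=n^{-1/2}(1,\dots,1)',\qquad \mu=\sqrt n\,\theta,\qquad z=X'e=\sqrt n\,\bar X,\qquad V=X'X.$$

Then $X=Y+e\mu'$, where $Y$ has independent $N_p(0,\Sigma)$ rows. The density of $X$ is

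$$(2\pi)^{-np/2}|\Sigma|^{-n/2}\exp\{-\tfrac12\operatorname{tr}\Sigma^{-1}V+\mu'\Sigma^{-1}z-\tfrac12\mu'\Sigma^{-1}\mu\}.\tag{1.2}$$

With $S$ the sample covariance matrix, $t_\eta=\sqrt n\,\eta'\bar X/(\eta'S\eta)^{1/2}$ is the Student statistic of the scores $\eta'X_i$. Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S$ of $\mathbb R^n$, and let $U\sim\sigma$ be independent of $Y$. The dual cone is

$$\mathcal D=\{\eta:\eta'\theta\ge0\text{ for all }\theta\in\mathcal C\}.$$

Its span is $\mathcal C_0^\perp$, of dimension $k\ge1$, and $d\eta$ denotes Lebesgue measure on this span. Fix an interior point $b$ of $\mathcal C$. The set $\mathcal D_1=\{\eta\in\mathcal D:b'\eta=1\}$ is compact and convex, and it generates $\mathcal D$.

**2. A Bayes factor with an exact $p$-value.** Call $X$ *regular* if $0\notin X\mathcal D_1$. The regular matrices form an open set containing all matrices of rank $p$. Fix any $\kappa>0$. For regular $X$ and $v\in\mathbb S$ define

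$$B_\kappa(v;X)=\frac{\int_{\mathcal D}\exp\{\kappa v'X\eta-\frac12\eta'V\eta\}\,d\eta}{\int_{\mathcal D}\exp\{-\frac12\eta'V\eta\}\,d\eta}.\tag{2.1}$$

Our statistic is $B_\kappa=B_\kappa(e;X)$. For the orthant, completing the square gives

$$B_\kappa=\exp\Big\{\frac{\kappa^2T^2}{2(n-1+T^2)}\Big\}\,\frac{\Pr\{N_p(\kappa V^{-1}z,V^{-1})\ge0\}}{\Pr\{N_p(0,V^{-1})\ge0\}},$$

where $T^2=n\bar X'S^{-1}\bar X$. The priors behind (2.1) are those of Kiefer and Schwartz (1965), with the mixing variable confined to the dual cone.

PROPOSITION 2.1. *There are probability measures $\pi_0$ on $\{(\theta,\Sigma):\theta=0\}$ and $\pi_1$ on $\{(\theta,\Sigma):\theta\in\operatorname{int}\mathcal C\}$ whose marginal densities satisfy $\bar f_1(X)=c\,B_\kappa\,\bar f_0(X)$ for a constant $c>0$.*

PROOF. Let $\Sigma_0=bb'+\epsilon I$. For $\eta\in\mathcal D_1$ we have $\Sigma_0\eta=b+\epsilon\eta$. So for small $\epsilon>0$, the matrix $\Sigma_0$ maps $\mathcal D\setminus\{0\}$ into $\operatorname{int}\mathcal C$. For $\eta\in\mathcal D\setminus\{0\}$ put

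$$q=\eta'\Sigma_0\eta,\qquad \Sigma_\eta=(\Sigma_0^{-1}+\eta\eta')^{-1},\qquad \mu_\eta=\kappa\Sigma_\eta\eta=\frac{\kappa\Sigma_0\eta}{1+q}.$$

Under $\pi_0$, take $(\mu,\Sigma)=(0,\Sigma_\eta)$, where $\eta$ has density proportional to $(1+q)^{-n/2}$ on $\mathcal D$. Under $\pi_1$, take $(\mu,\Sigma)=(\mu_\eta,\Sigma_\eta)$, where $\eta$ has density proportional to

$$(1+q)^{-n/2}\exp\{\kappa^2q/(2+2q)\}.$$

Both functions are integrable because $n>k$. By (1.2), $\bar f_1$ and $\bar f_0$ are constant multiples of $\exp\{-\frac12\operatorname{tr}\Sigma_0^{-1}V\}$ times the numerator and the denominator of $B_\kappa(e;X)$, respectively. Q.E.D.

We calibrate $B_\kappa$ conditionally on $V$, as Läuter (1996) and Wang and McDermott (1998) did with their statistics. For $u\in\mathbb S$ let

$$P_\kappa(u;X)=\sigma\{v:B_\kappa(v;X)>B_\kappa(u;X)\}.\tag{2.2}$$

The $p$-value is $P_\kappa=P_\kappa(e;X)$, and the test is $\phi_\kappa=1\{P_\kappa\le\alpha\}$.

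PROPOSITION 2.2. *The function (2.2) is continuous in $(u,X)$ for regular $X$. The $p$-value $P_\kappa$ is invariant, and it is uniformly distributed on $(0,1)$ for all $\theta\in\mathcal C_0$ and all $\Sigma$.*

PROOF. Let $X$ be regular. By separation, some $v\in\mathbb S$ has $v'X\eta>0$ on $\mathcal D_1$. Then $B_\kappa(v;X)>1>B_\kappa(-v;X)$. So $B_\kappa(\cdot\,;X)$ is a nonconstant real-analytic function on the connected manifold $\mathbb S$, and its level sets are $\sigma$-null. It follows that $P_\kappa(U;X)$ is uniform for each fixed regular $X$. Since (2.1) is jointly continuous, dominated convergence also gives the continuity of (2.2).

Clearly $P_\kappa(\Gamma u;\Gamma X)=P_\kappa(u;X)$ for every orthogonal $n\times n$ matrix $\Gamma$. If $\Gamma$ is Haar distributed and independent of $Y$, then $(\Gamma Y,\Gamma e)$ has the law of $(Y,U)$. Hence, for every $\theta$,

$$P_\kappa\overset{d}{=}P_\kappa(U;Y+U\mu').\tag{2.3}$$

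If $\theta\in\mathcal C_0$, then $\mu'\eta=0$ on $\mathcal D$. The right side is then $P_\kappa(U;Y)$, which is uniform.

Finally, $A\mathcal C=\mathcal C$ implies $A'\mathcal D=\mathcal D$. The substitution $\eta\mapsto A'\eta$ gives $B_\kappa(v;XA')=B_\kappa(v;X)$, because the Jacobians cancel. Q.E.D.

For $X$ of rank $p$, let $K=X\mathcal D$, a $k$-dimensional closed convex cone in $\mathbb R^n$. Let $\xi$ be a standard normal vector in the span of $K$, conditioned to lie in $K$. With $X$ held fixed,

$$B_\kappa(v;X)=E\exp(\kappa v'\xi).\tag{2.4}$$

The length $|\xi|$ has the $\chi_k$ distribution and is independent of $\xi/|\xi|$. In particular, $B_\kappa$ is bounded. The law of $B_\kappa(U;X)$ depends on $X$ only through $V$. Writing $c(V)$ for its smallest $(1-\alpha)$-quantile, we have

$$\phi_\kappa=1\{B_\kappa\ge c(V)\}.\tag{2.5}$$

The set $\{B_\kappa=c(V)\}$ is Lebesgue-null, because $P_\kappa=\alpha$ on it.

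**3. Is the conditional test unbiased?** Given $V$, the law of $z$ is an exponential family with parameter $\Sigma^{-1}\mu$. Since $\Sigma$ is arbitrary, this parameter need not lie in $\mathcal D$, and the usual conditional argument is not available.

We use (2.3) instead, holding the errors $Y$ fixed and letting the direction $u$ vary. The $p$-value is the rank of $u$ in an ordering of the sphere, but that ordering changes with $u$. The idea is to compare all these orderings with a single one.

LEMMA 3.1. *Let $\Psi$ and $P$ be measurable real functions defined almost everywhere on $\mathbb S$, and put $Q(u)=\sigma\{v:\Psi(v)>\Psi(u)\}$. If $P\le Q$ a.e., then $\sigma\{P\le\alpha\}\ge\alpha$. If $1-P\le Q$ a.e., then $\sigma\{P\le\alpha\}\le\alpha$.*

PROOF. For $0<a<1$ choose $c$ with $\sigma\{\Psi>c\}\le a\le\sigma\{\Psi\ge c\}$. On $\{\Psi\ge c\}$ we have $Q\le a$, so $\sigma\{Q\le a\}\ge a$. This proves the first assertion. In the second case it gives $\sigma\{P<\alpha'\}\le\alpha'$ for all $\alpha'\in(0,1)$. Let $\alpha'\downarrow\alpha$. Q.E.D.

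The function $\Psi$ will be a Hilbert transform. For $s\in\{1,-1\}$ and an integrable, locally Lipschitz $f$ on $(0,\infty)$, put

$$\mathcal H_sf=\int_0^\infty\frac{f(t)}{s-t}\,dt,$$

taking the principal value at $t=1$ when $s=1$. The next proof uses the mass-matching device familiar from Busemann (1949) and Ball (1988). We have not met the inequality itself elsewhere.

LEMMA 3.2. *Let $h$ be a positive, finite, log-concave function on $\mathbb R\times(0,\infty)$, and let $s\in\{1,-1\}$. Suppose that*

$$f_0(t)=h(0,t),\qquad f_1(t)=h(1,t),\qquad f_2(t)=h(1-st,t)$$

*are integrable on $(0,\infty)$. If $s(\int f_1-\int f_0)>0$, then $\mathcal H_sf_2>\mathcal H_sf_0$.*

PROOF. A finite concave function on an open convex set is locally Lipschitz, so the transforms exist. Put $\lambda=\int f_1/\int f_0$ and define $J$ by

$$\int_0^{J(t)}f_1=\lambda\int_0^tf_0.$$

Then $J$ is an increasing $C^1$ bijection of $(0,\infty)$, and $f_1(J)\dot J=\lambda f_0$, where the dot denotes differentiation in $t$.

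(I). *We have $J(t)/t\to1$ as $t\to\infty$.* For $0<\epsilon<1$, log-concavity gives

$$f_0(\epsilon+(1-\epsilon)y)\ge h(1-1/\epsilon,1)^\epsilon f_1(y)^{1-\epsilon}.$$

Being integrable and log-concave, $f_1(y)$ tends to zero as $y\to\infty$. Hence $(1-\epsilon)f_0(\epsilon+(1-\epsilon)y)\ge f_1(y)/\lambda$ for large $y$. Integrating over $y>J(t)$, we get for large $t$

$$\int_{\epsilon+(1-\epsilon)J(t)}^\infty f_0\ \ge\ \frac1\lambda\int_{J(t)}^\infty f_1=\int_t^\infty f_0 .$$

Thus $\epsilon+(1-\epsilon)J(t)\le t$, and so $\limsup J(t)/t\le1$. The same argument applied to $h(1-x,t)$ gives $\limsup J^{-1}(y)/y\le1$.

(II). *A change of variable.* Put

$$N=1+s(J-t),\qquad \tau=\frac{1-st}{N},\qquad R=\frac JN .$$

Note that $N(0+)=1$. Let $t^*\in(0,\infty]$ be the first zero of $N$, with $t^*=\infty$ if there is none. If $s=1$, then $t^*>1$. On $(0,t^*)$ we have $R>0$, $\tau=1-sR$ and

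$$(1-sR,\,R)=(1-\tau)(0,t)+\tau(1,J).\tag{3.1}$$

Logarithmic differentiation of $1-sR=(1-st)/N$ gives, for $t\ne s$,

$$\frac{\dot R}{s-R}=\frac{1-\tau+\tau\dot J}{s-t}.\tag{3.2}$$

Moreover $R(0+)=0$, and $R(t)\to\infty$ as $t\uparrow t^*$. The latter is clear if $t^*<\infty$. If $t^*=\infty$, it holds because $0<N/J\to0$ by (I).

(III). *A pointwise inequality.* Suppose first that $s=1$ and $t<1$. Then $0<\tau<1$ and $\lambda>1$. Log-concavity, (3.1) and the inequality $1-\tau+\tau\dot J\ge\dot J^\tau$ give

$$f_2(R)(1-\tau+\tau\dot J)\ \ge\ f_2(R)\dot J^\tau\ \ge\ f_0(t)^{1-\tau}\{f_1(J)\dot J\}^\tau=\lambda^\tau f_0(t)\ >\ f_0(t).$$

If $s=1$ and $1<t<t^*$, then $\tau<0$ and $\lambda>1$. If $s=-1$ and $t<t^*$, then $\tau>1$ and $\lambda<1$. In these two cases $\tau\notin[0,1]$ and $\lambda^\tau<1$, so all three inequalities are reversed. They are also exactly the cases in which $s-t<0$. By (3.2), therefore,

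$$\frac{f_2(R)\dot R}{s-R}>\frac{f_0(t)}{s-t}\qquad(0<t<t^*,\ t\ne s).\tag{3.3}$$

(IV). *Integration.* For $s=-1$, integrate (3.3) over $(0,t^*)$. The left side gives $\mathcal H_{-1}f_2$.

For $s=1$, integrate over $(0,1-\epsilon)\cup(1+\epsilon,t^*)$. The left side gives the integral of $f_2(r)/(1-r)$ over $(0,R(1-\epsilon))\cup(R(1+\epsilon),\infty)$. Since $R(1)=1$ and $\dot R(1)=1/J(1)>0$, the ratio of $1-R(1-\epsilon)$ to $R(1+\epsilon)-1$ tends to one as $\epsilon\downarrow0$. So this integral tends to $\mathcal H_1f_2$. The inequality stays strict, because the integrated difference increases as $\epsilon\downarrow0$.

In both cases,

$$\mathcal H_sf_2>\int_0^{t^*}\frac{f_0(t)}{s-t}\,dt\ge\mathcal H_sf_0,$$

since the integrand is negative beyond $t^*$. Q.E.D.

THEOREM 3.1. *Let $n>p$ and $\kappa>0$. For every positive definite $\Sigma$,*

$$\beta_{\phi_\kappa}(\theta,\Sigma)>\alpha\ \text{ if }\theta\in\mathcal C\setminus\mathcal C_0,\qquad \beta_{\phi_\kappa}(\theta,\Sigma)\le\alpha\ \text{ if }\theta\in-\mathcal C,$$

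*with equality on $\mathcal C_0$. In particular, $\phi_\kappa$ is unbiased.*

PROOF. Proposition 2.2 covers $\theta\in\mathcal C_0$. So let $s\mu\in\mathcal C\setminus\mathcal C_0$, with $s\in\{1,-1\}$. Write $X_u=Y+u\mu'$. By (2.3), the power is $E\gamma(Y)$, where

$$\gamma(Y)=\sigma\{u:P_\kappa(u;X_u)\le\alpha\}.$$

(I). *The weak inequalities.* Fix $Y$ of rank $p$, and let $\mathbb S_Y$ be the set of unit vectors outside its column space. Since $n>p$, we have $\sigma(\mathbb S_Y)=1$. For $u\in\mathbb S_Y$, the matrix $X_u$ has rank $p$.

The linear form $\ell(\eta)=s\mu'\eta$ is nonnegative on $\mathcal D$ and positive on its relative interior. For $x\in\mathbb R^n$ and $t>0$ put

$$g(x,t)=\int_{\mathcal D\cap\{\ell=t\}}\exp\{-\tfrac12\kappa^2|Y\eta+x|^2\}.$$

The integral is with respect to $(k-1)$-dimensional Lebesgue measure, and it means evaluation at a point if $k=1$. The function $g$ is positive and finite. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $g$ is log-concave in $(x,t)$.

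In the numerator of (2.1), replace $\eta$ by $\kappa\eta$, complete the square using $|v|=1$, and integrate first over $\{\ell=t\}$. This gives

$$B_\kappa(v;X_u)=c_u\int_0^\infty g(stu-v,\,t)\,dt\qquad(u\in\mathbb S_Y,\ v\in\mathbb S),\tag{3.4}$$

where $c_u>0$ does not depend on $v$. In particular, these integrals are finite. Define the measurable function

$$\Psi(u)=\mathcal H_s\big[t\mapsto g((st-1)u,\,t)\big]\qquad(u\in\mathbb S_Y).$$

For $u,v\in\mathbb S_Y$, apply Lemma 3.2 to

$$h(x,t)=g\big((st-1)u+x(u-v),\,t\big),\qquad x\in\mathbb R,\ t>0.$$

The three functions of that lemma are

$$f_0(t)=g(stu-u,t),\qquad f_1(t)=g(stu-v,t),\qquad f_2(t)=g(stv-v,t).$$

They are integrable by (3.4), and the lemma yields

$$s\{B_\kappa(v;X_u)-B_\kappa(u;X_u)\}>0\quad\Longrightarrow\quad\Psi(v)>\Psi(u).\tag{3.5}$$

Let $Q$ be as in Lemma 3.1. For $s=1$, (3.5) gives $P_\kappa(u;X_u)\le Q(u)$. For $s=-1$ it gives $1-P_\kappa(u;X_u)\le Q(u)$, because the level sets of $B_\kappa(\cdot\,;X_u)$ are null. By Lemma 3.1, $\gamma(Y)\ge\alpha$ in the first case and $\gamma(Y)\le\alpha$ in the second.

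(II). *Strictness for $s=1$.* Fix $y\in\mathbb S$ and put $Y_0=yb'$. For $u\ne\pm y$, the matrix $X_u^0=Y_0+u\mu'$ is regular, since $X_u^0\eta=y+(\mu'\eta)u$ on $\mathcal D_1$. If $v\in\mathbb S\setminus\{u\}$ and $v'y\le u'y$, then for almost all $\eta\in\mathcal D$,

$$(v-u)'X_u^0\eta=(b'\eta)(v-u)'y+(\mu'\eta)(v'u-1)<0.$$

Hence $B_\kappa(v;X_u^0)<B_\kappa(u;X_u^0)$. So the set in (2.2) lies in the cap $\{v:v'y>u'y\}$. By continuity, it also misses a neighbourhood of each boundary point $v\ne u$ of that cap. Therefore

$$P_\kappa(u;X_u^0)<Q_0(u):=\sigma\{v:v'y>u'y\}.$$

The open set $\{u\ne\pm y:P_\kappa(u;X_u^0)<\alpha\}$ thus contains $\{0<Q_0\le\alpha\}$, which has measure $\alpha$, together with a neighbourhood of $\{Q_0=\alpha\}$. Its measure exceeds $\alpha$.

By the continuity in Proposition 2.2 and Fatou's lemma, $\gamma(Y)>\alpha$ for all $Y$ of rank $p$ near $Y_0$. Such $Y$ have positive probability, so $E\gamma(Y)>\alpha$. Q.E.D.

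We next describe the power away from the null. Let

$$M=\max_{\eta\in\mathcal D_1}t_\eta,\qquad \delta(\theta,\Sigma)=\max_{\eta\in\mathcal D_1}\frac{\eta'\theta}{(\eta'\Sigma\eta)^{1/2}}.$$

For the orthant, $\delta\ge\max_j\theta_j/\Sigma_{jj}^{1/2}$. Let $r(v)$ be the distance from $v$ to $K=X\mathcal D$. Since $t_\eta/\sqrt{n-1}$ is the cotangent of the angle between $e$ and $X\eta$,

$$r(e)^2=\frac{n-1}{n-1+\max(M,0)^2}.\tag{3.6}$$

PROPOSITION 3.1. *(i) If $\bar X\in-\mathcal C$, then $P_\kappa\ge1/2$.*

*(ii) Fix $\theta\in\mathcal C\setminus\mathcal C_0$ and $\Sigma$. For any positive sequence $\kappa_n$, the power of $\phi_{\kappa_n}$ tends to one as $n\to\infty$.*

*(iii) Fix $n>p$. There is $\kappa_0=\kappa_0(n,p,\alpha)$ such that, for $\kappa\ge\kappa_0$, the power of $\phi_\kappa$ tends to one whenever $\delta(\theta,\Sigma)\to\infty$.*

PROOF. (i) Here $B_\kappa(e;X)\le1$. By the Cauchy–Schwarz inequality, $B_\kappa(v;X)B_\kappa(-v;X)\ge1$. So $B_\kappa(\cdot\,;X)\ge1$ on at least half of the sphere, and its level sets are null.

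(ii) Let $\Pi$ be the orthogonal projection onto the column space of $X$. With $X$ fixed, put $m_n=E(e'\xi/|\xi|)$. By (2.4), the independence of $|\xi|$ and $\xi/|\xi|$, and Jensen's inequality,

$$B_\kappa(e;X)\ge E\exp(\kappa m_n|\xi|),\qquad B_\kappa(v;X)\le E\exp(\kappa|\Pi v|\,|\xi|).$$

So if $m_n>0$, then $P_\kappa\le\sigma\{|\Pi v|>m_n\}\le p/(nm_n^2)$ for every $\kappa$.

Now $m_n$ is the mean of $\eta'\bar X/(\eta'V\eta/n)^{1/2}$ under the density on $\mathcal D$ proportional to $\exp\{-\eta'V\eta/(2n)\}$. This is a continuous function of $(\bar X,V/n)$, which tends almost surely to $(\theta,\Sigma+\theta\theta')$. Hence $m_n$ has a positive limit.

(iii) Put $G(v)=\int_K\exp\{-\frac12|x-\kappa v|^2\}\,dx$, so that $B_\kappa(v;X)=\exp(\kappa^2/2)G(v)/G(0)$ on $\mathbb S$. Let $\hat v$ be the projection of $v\in\mathbb S$ onto $K$. For $x\in K$ we have $x+\kappa\hat v\in K$, and

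$$\tfrac12|x+\kappa\hat v-\kappa v|^2\le|x|^2+\kappa^2r(v)^2,\qquad |x-\kappa v|^2\ge\kappa^2r(v)^2+(|x|-\kappa)_+^2 .$$

Integration in polar coordinates gives, with $c_k$ depending only on $k$,

$$2^{-k/2}\exp\{-\kappa^2r(v)^2\}\le\frac{G(v)}{G(0)}\le c_k(1+\kappa)^k\exp\{-\tfrac12\kappa^2r(v)^2\}.$$

Hence $B_\kappa(v;X)>B_\kappa(e;X)$ implies

$$1-|\Pi v|^2\le r(v)^2\le2r(e)^2+\epsilon_\kappa,$$

where $\epsilon_\kappa$ depends only on $(\kappa,p)$ and tends to zero as $\kappa\to\infty$.

Under $\sigma$, the left side has the beta distribution with parameters $(n-p)/2$ and $p/2$. Let $q_\alpha>0$ be its $\alpha$-quantile, and choose $\kappa_0$ so that $\epsilon_\kappa\le q_\alpha/2$ for $\kappa\ge\kappa_0$. By (3.6), $\phi_\kappa$ then rejects whenever $M\ge2\{(n-1)/q_\alpha\}^{1/2}$. Finally, $M$ is at least a Student statistic with noncentrality $\sqrt n\,\delta(\theta,\Sigma)$. Q.E.D.

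Part (i) contrasts with the orthant LRT, which can reject when every coordinate of $\bar X$ is negative (Silvapulle, 1997).

**4. $\alpha$-admissibility and $d$-admissibility.** We now combine the proper priors of Section 2 with the classical Neyman structure argument (Lehmann, 1986, Chapter 4).

LEMMA 4.1. *For any $n$ and $p$, let $\phi$ and $\psi$ be similar tests of the same size. Then $\int(\phi-\psi)F(V)\,dX=0$ for every Borel function $F$ with $\int|F(V)|\,dX<\infty$.*

PROOF. Consider the image under $X\mapsto V$ of the finite signed measure $(\phi-\psi)\exp(-\frac12\operatorname{tr}V)\,dX$. By similarity and (1.2), its Laplace transform vanishes in a neighbourhood of the origin. So the image measure is zero. Q.E.D.

THEOREM 4.1. *Let $n>p$ and $\kappa>0$.*

*(i) Up to null sets, $\phi_\kappa$ is the only similar test of size $\alpha$ that maximizes the average power $\int\beta\,d\pi_1$ among such tests.*

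*(ii) Let $\psi$ be any level $\alpha$ test of $H_0$, possibly randomized, with $\beta_\psi\ge\beta_{\phi_\kappa}$ for all $\theta\in\operatorname{int}\mathcal C$ and all $\Sigma$. Then $\psi=\phi_\kappa$ a.e.*

*Consequently, for problem (1.1), the test $\phi_\kappa$ is similar, invariant, unbiased, $\alpha$-admissible and $d$-admissible.*

PROOF. (i) Let $\psi$ be similar of size $\alpha$. The product $c(V)\bar f_0$ is an integrable function of $X$ that depends only on $V$. Proposition 2.1 and Lemma 4.1 give

$$\int(\beta_{\phi_\kappa}-\beta_\psi)\,d\pi_1=c\int(\phi_\kappa-\psi)\{B_\kappa-c(V)\}\bar f_0\,dX.$$

By (2.5) the integrand is nonnegative. Since $B_\kappa\ne c(V)$ a.e., the integral vanishes only if $\psi=\phi_\kappa$ a.e.

(ii) Letting $\theta=\epsilon b\to0$ gives $\beta_\psi(0,\Sigma)\ge\alpha$ for every $\Sigma$. So $\psi$ is similar of size $\alpha$, and (i) applies.

Part (ii) gives $\alpha$-admissibility. A test whose error probabilities nowhere exceed those of $\phi_\kappa$ has level $\alpha$, so (ii) also gives $d$-admissibility. The other properties are Proposition 2.2 and Theorem 3.1. Q.E.D.

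When $\mathcal C$ contains lines, as the cone $\theta_1\le\dots\le\theta_p$ does, the usual problem is $\theta\in\mathcal C_0$ against $\theta\in\mathcal C\setminus\mathcal C_0$. The same three results show that $\phi_\kappa$ is similar, invariant, strictly unbiased and admissible in both senses for that problem.

**5. Two tests with explicit $p$-values.** The statistic $M$ arises from the union-intersection principle (Roy, 1953), applied to the one-sided $t$-tests of all $\eta\in\mathcal D_1$. For the orthant, it extends the finite union-intersection statistic in Tsai (2017) from the coordinates to all their nonnegative combinations. It is different from the statistic of Sen and Tsai (1999). Its positive part is equivalent to the likelihood ratio statistic for the null hypothesis $\theta\in-\mathcal C$ (Perlman, 1969). For conditional tests in one-sided problems, see also Perlman and Wu (2002).

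By (3.6), the conditional $p$-value of $\max(M,0)$ given $V$ is

$$P_\infty=\sigma\{v:r(v)\le r(e)\}.$$

For the orthant and $M>0$, this is the familiar mixture

$$P_\infty=\sum_{j=1}^pw(p,j;V^{-1})\Pr\{\chi_j^2/\chi_{n-j}^2\ge M^2/(n-1)\},$$

with independent chi-square variables and the weights $w$ of equation (3.7) in Tsai (2017).

THEOREM 5.1. *Let $n>p$ and $\alpha<1/2$. For every $\Sigma$, the test $1\{P_\infty\le\alpha\}$ has power at least $\alpha$ on $\mathcal C$ and at most $\alpha$ on $-\mathcal C$.*

PROOF. Fix $X$ of rank $p$. Laplace's method gives $\kappa^{-2}\log B_\kappa(v;X)\to\{1-r(v)^2\}/2$ as $\kappa\to\infty$.

The quantity $1-r(v)^2$ is $|\Pi v|^2$ times a function of $\Pi v/|\Pi v|$. Under $\sigma$ these two factors are independent, and the first has no atoms. So $r(v)$ has no atoms below one. Hence $P_\kappa\to P_\infty$ if $r(e)<1$.

If $r(e)=1$, then $P_\infty=1$ and $\bar X\in-\mathcal C$, so $P_\kappa\ge1/2$ by Proposition 3.1. Thus in both cases $\min(P_\kappa,\frac12)\to\min(P_\infty,\frac12)$.

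Fatou's lemma and Theorem 3.1 now give $\Pr\{P_\infty\le\alpha\}\ge\alpha$ on $\mathcal C$. On $-\mathcal C$ they give $\Pr\{P_\infty<\alpha'\}\le\alpha'$ for $\alpha<\alpha'<1/2$. Let $\alpha'\downarrow\alpha$. Q.E.D.

Next let $\mathcal C=\{\theta:a_j'\theta\ge0,\ j=1,\dots,m\}$, with all $a_j\ne0$, and put

$$\hat\eta=\sum_{j=1}^m\frac{a_j}{(a_j'Va_j)^{1/2}},\qquad \phi_{SS}=1\{t_{\hat\eta}\ge t_{n-1,\alpha}\},$$

where $t_{n-1,\alpha}$ is the upper $\alpha$ point of Student's distribution. For the orthant this is the invariant *standardized sum test* of Läuter (1996), who proved that it is similar; see also Läuter, Glimm and Kropf (1998). Frick (1996) found that its power can stay bounded away from one when some means vanish. By Proposition 3.1(iii), the tests $\phi_\kappa$ with large $\kappa$ do not have this defect.

Läuter and Röhmel (2006) and Glimm and Läuter (2010) studied extra conditions and modified tests that secure the level when the means are negative. Glimm and Läuter (2003) proved admissibility of a different test of this kind, within the class of spherical tests. The next theorem shows that $\phi_{SS}$ needs no modification and is admissible among all tests.

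THEOREM 5.2. *Let $\mathcal C$ be polyhedral as above, with nonempty interior. Let $n\ge2$ and let $p$ be arbitrary.*

*(i) For every $\Sigma$, the power of $\phi_{SS}$ exceeds $\alpha$ on $\mathcal C\setminus\mathcal C_0$, equals $\alpha$ on $\mathcal C_0$, and is at most $\alpha$ on $-\mathcal C$.*

*(ii) Let $b$ be any interior point of $\mathcal C$. If a level $\alpha$ test $\psi$ is at least as powerful as $\phi_{SS}$ at $(\epsilon b,\Sigma)$ for all $\epsilon>0$ and all $\Sigma$, then $\psi=\phi_{SS}$ a.e. In particular, $\phi_{SS}$ is $\alpha$-admissible and $d$-admissible for (1.1).*

PROOF. Put $\zeta(X)=X\hat\eta=\sum_jXa_j/|Xa_j|$. Since $n\ge2$, the open set where all $Xa_j\ne0$ is connected. On it $\zeta$ is real-analytic, and $\zeta(eb')=me\ne0$. So $\zeta\ne0$ a.e. The Student $p$-value of $t_{\hat\eta}$ is $P(e;X)$, where

$$P(u;X)=\sigma\{v:v'\zeta(X)>u'\zeta(X)\}.$$

This function is continuous wherever $\zeta$ is defined and nonzero. The proof of (2.3) applies to it, and so does the proof of uniformity for $\theta\in\mathcal C_0$.

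(i) Fix $Y$ with all $y_j=Ya_j\ne0$. Put $\mu_j=a_j'\mu$ and

$$\Psi(v)=\sum_{\mu_j\ne0}\frac{|y_j+\mu_jv|}{\mu_j}+\sum_{\mu_j=0}\frac{y_j'v}{|y_j|}\qquad(v\in\mathbb R^n).$$

For almost every $u\in\mathbb S$, we have $\nabla\Psi(u)=\zeta(X_u)$, where $X_u=Y+u\mu'$.

If $\theta\in\mathcal C$, then $\Psi$ is convex, so $(v-u)'\zeta(X_u)>0$ implies $\Psi(v)>\Psi(u)$. If $\theta\in-\mathcal C$, then $\Psi$ is concave, so $(v-u)'\zeta(X_u)<0$ implies $-\Psi(v)>-\Psi(u)$. Lemma 3.1, applied to $\Psi$ or $-\Psi$ for almost every $Y$, gives the two weak inequalities.

For strictness, let $\theta\in\mathcal C\setminus\mathcal C_0$, $y\in\mathbb S$ and $u\ne\pm y$. Then $\zeta(yb'+u\mu')=c_1y+c_2u$ with $c_1,c_2>0$. Hence $(v-u)'\zeta<0$ whenever $v\in\mathbb S\setminus\{u\}$ and $v'y\le u'y$. The rest of step (II) in the proof of Theorem 3.1 applies, with "almost all $Y$ near $Y_0$" in place of "all $Y$ of rank $p$ near $Y_0$".

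(ii) Rescale the $a_j$ so that $a_j'b=1$, which does not change $\hat\eta$. Let $\Lambda_0$ be the orthogonal projection onto $b^\perp$. For $\tau_1,\dots,\tau_m>0$, the matrix $\Lambda_\tau=\Lambda_0+\sum_j\tau_ja_ja_j'$ is positive definite, and $b'\Lambda_\tau z=\sum_j\tau_je'Xa_j$.

As in Theorem 4.1, $\psi$ is similar of size $\alpha$. The derivative at $\epsilon=0$ of its power minus that of $\phi_{SS}$ is therefore nonnegative. At $\Sigma=\Lambda_\tau^{-1}$ this says

$$\int(\psi-\phi_{SS})\Big(\sum_j\tau_je'Xa_j\Big)\exp\Big\{-\tfrac12\operatorname{tr}\Lambda_0V-\tfrac12\sum_j\tau_j|Xa_j|^2\Big\}dX\ge0.\tag{5.1}$$

The Lévy density $\rho(\tau)=(2\pi\tau^3)^{-1/2}\exp\{-1/(2\tau)\}$ satisfies, for $x>0$,

$$\int_0^\infty\exp(-\tau x^2/2)\rho(\tau)\,d\tau=\exp(-x),\qquad \int_0^\infty\tau\exp(-\tau x^2/2)\rho(\tau)\,d\tau=\frac{\exp(-x)}x .$$

Integrating (5.1) against $\prod_j\rho(\tau_j)\,d\tau_j$ gives

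$$\int(\psi-\phi_{SS})\,e'\zeta\,F(V)\,dX\ge0,\qquad F(V)=\exp\Big\{-\tfrac12\operatorname{tr}\Lambda_0V-\sum_j(a_j'Va_j)^{1/2}\Big\}.$$

Here $F(V)$ is integrable in $X$, because $a_1$ and $b^\perp$ span $\mathbb R^p$. Together with $|e'Xa_j|\le|Xa_j|$, this justifies the use of Fubini's theorem.

Now $\phi_{SS}=1\{e'\zeta\ge c_\alpha|\zeta|\}$ for a constant $c_\alpha$, and $|\zeta|$ is a bounded function of $V$. By Lemma 4.1,

$$\int(\psi-\phi_{SS})(e'\zeta-c_\alpha|\zeta|)F(V)\,dX\ge0.$$

The integrand is nonpositive. Its middle factor vanishes only on the null set where the $p$-value equals $\alpha$. Hence $\psi=\phi_{SS}$ a.e. Q.E.D.

The weak power inequalities in Theorems 3.1 and 5.2 were proved for fixed $Y$. They therefore hold for every error matrix $Y$ with a density invariant under $Y\mapsto\Gamma Y$, $\Gamma$ orthogonal. Those proofs also allow $e$ to be any unit vector. After the grand mean is removed by orthonormal contrasts, they thus cover the two-sample normal problem with a common covariance matrix.

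**6. The remaining difficulties.** The threshold in (2.5) is allowed to depend on $V$. We have shown that $\phi_\kappa$ is Bayes among similar tests of its size, but not that it is Bayes among all tests, as the $T^2$-test is for the unrestricted alternative. We do not know whether an invariant similar test for the orthant, with $p\ge2$, can have that stronger property. Admissibility need not pass to limits, so Theorem 4.1 does not settle the admissibility of the test in Theorem 5.1. We also make no claim that the powers are monotone in $\theta$, or that these tests dominate the $T^2$-test.
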